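\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tri}{\stackrel{\triangle}{=}}

\begin{document}

\title{Causal Rate Distortion Function on Abstract Alphabets: Uniform Fixed-Rate Coding Theorems for Sources with Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fixed-rate coding theorems are proved for the causal rate distortion function of a source with $N$ independent components and an additive distortion whose terms lie in $[0,1]$. The alphabets are Polish, and no stationarity, mixing or information stability is assumed. When the horizon is at least $N$, causal codes attain this function with excess rate $O(\ln N/N)$ and excess distortion $O(N^{-1/2})$. If each distortion term involves only the last $m$ reproduction symbols, then for every horizon zero-delay codes with message sizes fixed in advance attain it with excess rate $O(\sqrt{m/N}\ln^2N)$ and excess distortion $O(\sqrt{m/N}\ln N)$. All constants are absolute. In the worst case the first distortion bound is optimal up to a constant factor, and the second, for $m\le N$, up to a factor $O(\ln N)$. For stationary random walks on compact metrizable abelian groups with a continuous difference distortion, the function is found in single-letter form at every level above the minimum distortion.
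\end{abstract}

\section{INTRODUCTION}

The classical coding theorem with a fidelity criterion identifies the least rate of a fixed-rate block code with the rate distortion function (RDF) \cite{gallager}. The codes that achieve it read the whole source block before any reproduction symbol is determined.

In a causal code \cite{ng}, the reproduction $Y_i$ is a function of $X^i=(X_0,\ldots,X_i)$. In a sequential, or zero-delay, code the bits that describe $Y_i$ must also be sent by time $i$. The information quantity associated with both is the causal, or nonanticipative, RDF $R^c(D)$, which goes back to \cite{gp}. Stavrou, Charalambous and Kourtellaris \cite{sck} formulate it on Polish alphabets with a general fidelity criterion and give an implicit expression for the optimal kernel. Their Source Coding Theorem asserts that, for a stable source and bounded distortion, fixed-rate causal codes achieve every rate above $R^c(D)$. As recalled below, this is false unless the source has further structure.

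Two kinds of valid coding theorems are known for general distortions. Fixed-rate theorems treat $N$ independent copies of a source, hold the horizon fixed, and let $N\to\infty$; see \cite{tatikonda,mwi} for finite alphabets. Variable-length theorems bound only the expected number of bits. The closest one is due to Atay, Chandrasekaran and Kostina \cite{ack}, who apply the strong functional representation lemma \cite{leg} stage by stage. If the causal RDF over $T$ steps is $F$ bits per step, they achieve expected rate $F+\log_2(F+3.4)+2+1/T$, without assuming independent components or bounded distortion. See \cite{sh} for a version with a perception constraint and \cite{li26} for the sharp one-shot constant. A bound on the mean length does not give a comparable fixed rate. On abstract alphabets the lengths can be heavy tailed and arbitrarily dependent in time, and Markov's inequality loses a factor $1/\delta$ in rate to secure excess distortion $\delta$.

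This paper proves fixed-rate theorems whose error terms are uniform over all source laws, alphabets and rates. The source has $N$ independent components, not necessarily identically distributed, and the distortion is additive with terms in $[0,1]$. The results are as follows.
\begin{itemize}
\item[1)] A coding theorem for the causal codes and the general fidelity criterion of \cite{sck}, without stability. For $T\ge N$ the excess rate is $O(\ln N/N)$ and the excess distortion is at most $\sqrt{2\pi/N}+5/N$ (Theorem~\ref{thm:causal}).
\item[2)] A coding theorem for fixed-rate sequential codes and distortions with reproduction memory $m$. Its error terms are $\sqrt{m/N}$ up to logarithmic factors and do not depend on the horizon (Theorem~\ref{thm:seq}).
\item[3)] Worst-case lower bounds on the excess distortion, which match 1) up to a constant and, for $m\le N$, match 2) up to a factor $O(\ln N)$ (Theorem~\ref{thm:lower}).
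\item[4)] A single-letter formula for $R^c(D)$ above the minimum distortion, with explicit reconstruction kernels, for stationary random walks on compact metrizable abelian groups under a continuous difference distortion (Theorem~\ref{thm:walk}).
\end{itemize}

\noindent{\bf Why One Component Is Not Enough}.\\
The following is a special case of \cite{ng}. Let the $X_i$ be independent fair bits, with average Hamming distortion. This source is stable in the sense of \cite{sck}, and $R^c(D)=\ln2-h_b(D)$, where $h_b$ is the binary entropy. For a causal code $Y_i=f_i(X^i)$, let $\pi_i$ be the probability that $f_i(X^{i-1},\cdot)$ is not constant. Then $P(Y_i\ne X_i)\ge(1-\pi_i)/2$ and $H(Y^n)\ge\sum_iH(Y_i|X^{i-1})=\ln2\sum_i\pi_i$. Distortion $D$ therefore needs rate at least $(1-2D)\ln2$, which exceeds $R^c(D)$ for $0<D<1/2$.

\section{PROBLEM FORMULATION AND CODING THEOREMS}

Time runs over $0\le i\le n$, and $T\tri n+1$. The source and reproduction symbols are vectors $X_i=(X_{i,1},\ldots,X_{i,N})$ and $Y_i=(Y_{i,1},\ldots,Y_{i,N})$, whose entries lie in Polish spaces that may depend on $(i,j)$. Write $X_j^i=(X_{0,j},\ldots,X_{i,j})$, and likewise $Y^i_j$. Information is measured in nats, so a string of $k$ bits has length $k\ln2$. The letter $c$ denotes absolute constants, which may change from line to line.

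\begin{assumption}\label{ass}
The processes $X_1^n,\ldots,X_N^n$ are independent, $N\ge2$, and
\[
d_{0,n}(x^n,y^n)=\frac1{NT}\sum_{i=0}^n\sum_{j=1}^N\rho_{i,j}(x_j^i,y_j^i),
\]
where the $\rho_{i,j}$ are measurable with values in $[0,1]$.
\end{assumption}

The distortion has \emph{memory} $m\ge1$ if $\rho_{i,j}$ depends on $y_j^i$ only through the $y_{t,j}$ with $i-m<t\le i$. Its dependence on $x_j^i$ is not restricted.

\subsection{Information Theoretic Causal RDF}

A kernel from $X^n$ to $Y^n$ is \emph{causal} if it has the form $\otimes_{i=0}^nq_i(dy_i;y^{i-1},x^i)$. Equivalently, $Y^i$ and $X^n$ are conditionally independent given $X^i$, for each $i$. Its \emph{information rate} is $I(X^n;Y^n)/(NT)$.

\begin{definition}(Causal RDF)
$R^c_{0,n}(D)$ is the infimum of the information rate over causal kernels with $E\,d_{0,n}\le D$. Further, $R^c(D)\tri\lim_nR^c_{0,n}(D)$ when the limit exists.
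\end{definition}

This is the function of \cite{sck}, divided by $N$. A \emph{product kernel} applies a causal kernel to each component independently.

\begin{lemma}\label{lem:prod}
Under Assumption~\ref{ass}, suppose a causal kernel has distortion at most $D$ and information rate $R<\infty$. For each integer $0\le k\le N$ there is a product kernel with distortion at most $D+k/N$ and information rate at most $(1-k/N)R$.
\end{lemma}
\begin{IEEEproof}
The law of $Y_j^i$ given $X^n$ depends only on $X^i$. Integrating out the other components, which are independent of $X_j^n$, shows that the kernel from $X_j^n$ to $Y_j^n$ is causal. The product of these kernels has the original distortion, and $\sum_jI(X_j^n;Y_j^n)\le I(X^n;Y^n)$ by independence. Now give constant reproductions to the $k$ components with the largest information.
\end{IEEEproof}

Consider a product kernel with factors $q_{i,j}$ and information rate $R<\infty$. Let $\nu_{i,j}$ be the law of $Y_{i,j}$ given $Y_j^{i-1}$, and put
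\[
\lambda_{i,j}\tri\ln\frac{dq_{i,j}(\cdot;Y_j^{i-1},X_j^i)}{d\nu_{i,j}(\cdot;Y_j^{i-1})}(Y_{i,j}).
\]
By the chain rule, $\sum_{i,j}E\lambda_{i,j}=NTR$. We separate a nonnegative part, which may be heavy tailed, from a bounded part:
\[
A_{i,j}\tri(\lambda_{i,j}-1)^+,\qquad
\xi_{i,j}\tri\max\{-\ln N,\min\{\lambda_{i,j},1\}\},\qquad
\bar\xi_{i,j}\tri E[\xi_{i,j}|X_j^i,Y_j^{i-1}].
\]

\begin{lemma}\label{lem:dens}
With the indices $(i,j)$ suppressed,
\[
\lambda\le A+\xi,\qquad 0\le\bar\xi\le1,\qquad E(A+\xi)\le E\lambda+1/N.
\]
For $0<t\le1$, both $E[e^{t(\xi-\bar\xi)}|X_j^i,Y_j^{i-1}]$ and $Ee^{t(\xi-E\xi)}$ are at most $e^{3t^2}$.
\end{lemma}
\begin{IEEEproof}
Conditionally on $(X_j^i,Y_j^{i-1})$ we have $Ee^{-\lambda}\le1$, hence $P(\lambda<-u)\le e^{-u}$. The first and third claims follow from $A+\xi=\max\{\lambda,-\ln N\}$. The second follows from $1-e^{-\lambda}\le\xi\le1$. The tail bound also shows that $\xi^2$ has conditional mean at most $3$. Finally, use $e^u\le1+u+u^2$ for $u\le1$.
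\end{IEEEproof}

We shall use the Poisson functional representation in the following form.

\begin{lemma}(\cite{leg,la})\label{lem:pfr}
Let $\bar Y_1,\bar Y_2,\ldots$ be independent with law $\nu$ on a Polish space, and let $t_1<t_2<\cdots$ be the points of an independent unit-rate Poisson process. For a probability measure $p\ll\nu$, let $K$ minimize $t_k/\frac{dp}{d\nu}(\bar Y_k)$. Then $\bar Y_K$ has law $p$, and $E[K|\bar Y_K]\le1+\frac{dp}{d\nu}(\bar Y_K)$.
\end{lemma}

We call $\nu$ the \emph{reference}. The $\bar Y_k$ are generated measurably from $\nu$ and shared uniform variables, so a decoder that knows $\nu$ recovers $\bar Y_K$ from $K$. Each application uses fresh randomness, independent of the source. Jointly measurable versions of all kernels and densities are fixed. On null sets where a construction is undefined, the index $1$ is used.

\subsection{Coding Theorems for Causal and Sequential Codes}

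\begin{definition}(Causal Code)
A causal code of rate $R$ is a measurable map $x^n\mapsto(f_i(x^i))_{i=0}^n$ that takes at most $e^{NTR}$ values.
\end{definition}

\begin{definition}(Sequential Code)
A sequential code consists of integers $M_0,\ldots,M_n$, measurable encoders $e_i(x^i)\in\{1,\ldots,M_i\}$, and decoders $y_i=g_i(e_0,\ldots,e_i)$. Its rate is $\frac1{NT}\sum_i\ln M_i$.
\end{definition}

Both kinds of codes are deterministic, and the first is the one used in \cite{sck}. A sequential code is a causal code of the same rate. Since $I(X^n;Y^n)\le H(Y^n)$, any of these codes with distortion at most $D$ has rate at least $R^c_{0,n}(D)$.

\begin{theorem}(Causal Codes)\label{thm:causal}
Suppose Assumption~\ref{ass} holds and $R^c_{0,n}(D)<\infty$. There is a causal code with
\[
\text{rate}\le R^c_{0,n}(D)+\frac{\ln(N+1)+10}{N}+\frac{8\ln(N+1)}{T},\qquad
E\,d_{0,n}\le D+\sqrt{\frac{2\pi}N}+\frac5N .
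\]
\end{theorem}

\begin{theorem}(Sequential Codes)\label{thm:seq}
Suppose Assumption~\ref{ass} holds.
\begin{itemize}
\item[1)] If the distortion has memory $m$ and $R^c_{0,n}(D)<\infty$, there is a sequential code with
\[
\text{rate}\le R^c_{0,n}(D)+c\sqrt{\frac mN}\,\ln^2N,\qquad
E\,d_{0,n}\le D+c\sqrt{\frac mN}\,\ln N .
\]
\item[2)] If the components are stationary, $\rho_{i,j}=\rho_j(x_{i,j},y_{i,j})$ and $R^c(D)<\infty$, then for all large $n$ these bounds hold with $m=1$, with $R^c(D)$ in place of $R^c_{0,n}(D)$, and with $M_0=\cdots=M_n$.
\end{itemize}
\end{theorem}

Every distortion has memory $T$, so Theorem~\ref{thm:seq} also covers the general fidelity criterion at short horizons. A code from part 2) can be repeated indefinitely over a link of constant rate. The next theorem shows that the distortion terms cannot be removed, even by a large additive excess rate.

\begin{theorem}(Lower Bounds)\label{thm:lower}
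Let $N\ge2$ and $\Gamma\ge0$.
\begin{itemize}
\item[1)] There is a finite-alphabet source with $N$ independent, identically distributed, stationary components such that, under Hamming distortion and for every $n$, each causal code of rate at most $R^c_{0,n}(0)+\Gamma$ has distortion at least $1/(12\sqrt N)$.
\item[2)] For $1\le m\le N$ there are a finite-alphabet source with independent, identically distributed $X_{i,j}$ and a distortion of memory $m$, satisfying Assumption~\ref{ass}, such that for all large $n$ each sequential code of rate at most $R^c_{0,n}(0)+\Gamma$ has distortion at least $\sqrt{m/N}/24$.
\end{itemize}
\end{theorem}

\section{EXISTENCE OF CAUSAL CODES}

A causal coder learns only gradually how much information each component needs. In this section it is shown that the coder can always stay within the expected total by abandoning $O(\sqrt N)$ components on average.

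\subsection{A Budget Lemma}

For $1\le j\le N$ let $({\cal F}_{i,j})_{0\le i\le n}$ be filtrations, independent across $j$, and let $\gamma_{i,j}\ge0$ be ${\cal F}_{i,j}$-measurable costs. The pairs $(i,j)$ are presented in lexicographic order. At $(i,j)$ we observe ${\cal F}_{i,j}$, and then either pay $\gamma_{i,j}$ or abandon component $j$. The later costs of an abandoned component are ignored.

\begin{lemma}\label{lem:budget}
If $\sum_{i,j}E\gamma_{i,j}\le B_0$ with $0<B_0<\infty$, there is a rule that never pays more than $B_0$ in total and abandons at most $\sqrt{2\pi N}+2$ components in expectation.
\end{lemma}
\begin{IEEEproof}
Let $B$ be the remaining budget, $J$ the set of components not yet abandoned, and $V_l$ the conditional expectation of the unpaid costs of component $l$. Define
\[
\Psi\tri\int_0^\infty e^{-u}\prod_{l\in J}\Big(1+\frac{uV_l}B\Big)du
=B\int_0^\infty e^{-zB}\prod_{l\in J}(1+zV_l)\,dz\ \ge1 .
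\]
This integral is borrowed from the nonuniform birthday problem \cite{fgt}. At the start, the arithmetic-geometric mean inequality gives
\begin{equation}\label{psi0}
\Psi\le\int_0^\infty e^{-u}\Big(1+\frac uN\Big)^Ndu
=\sum_{k=0}^N\prod_{0\le r<k}\Big(1-\frac rN\Big)
\le\sum_{k\ge0}e^{-k(k-1)/(2N)}\le2+\sqrt{\pi N/2}.
\end{equation}

Suppose $(i,j)$ is presented, with $j\in J$. Observing ${\cal F}_{i,j}$ changes only $V_j$, and by independence the change has conditional mean zero. Since $\Psi$ is affine in $V_j$, its conditional mean is unchanged.

Next pay $\gamma_{i,j}$ continuously, so that paying an amount $x$ lowers both $B$ and $V_j$ by $x$. In terms of the current values put
\[
v=\frac{V_j}B,\qquad
\varphi(u)=e^{-u}\prod_{l\in J\setminus\{j\}}\Big(1+\frac{uV_l}B\Big),\qquad
\alpha_k=\int_0^\infty u^k\varphi(u)\,du .
\]
Then $\Psi=\alpha_0+v\alpha_1$, and abandoning $j$ lowers $\Psi$ by $v\alpha_1$. The rule is to abandon $j$ as soon as $v\alpha_1\ge1/2$, writing off any partial payment. If $\gamma_{i,j}\ge B$ at the start of the payment, then $v\ge1$ and $\alpha_1\ge1$, so $j$ is abandoned at once. Hence $B$ always stays positive.

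Differentiating the second expression for $\Psi$ gives
\[
\frac{d\Psi}{dx}=\frac{v\alpha_2-\Psi}{B}.
\]
Since $\varphi(u+w)\le\varphi(u)\varphi(w)$ for $u,w\ge0$,
\[
\frac{\alpha_2}2=\int_0^\infty\!\!\int_0^\infty w\,\varphi(u+w)\,du\,dw\le\alpha_0\alpha_1 .
\]
While $v\alpha_1<1/2$ we therefore have $v\alpha_2\le\alpha_0\le\Psi$, and $\Psi$ does not increase. Thus $2\Psi$ plus the number of abandoned components is a supermartingale. The claim follows from (\ref{psi0}) and $\Psi\ge1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:causal}}

Lemma~\ref{lem:prod} with $k=1$ gives a product kernel with distortion at most $D+1/N$ and information rate $R\le(1-1/N)(R^c_{0,n}(D)+1/N)$. By Lemma~\ref{lem:dens}, we may apply Lemma~\ref{lem:budget} with
\[
{\cal F}_{i,j}=\sigma(X_j^i,Y_j^i),\qquad \gamma_{i,j}=A_{i,j}+\bar\xi_{i,j},\qquad B_0=NTR+T .
\]
Let $J_i$ be the set of components not abandoned by the end of time $i$, with $J_{-1}=\{1,\ldots,N\}$. Put $U_i=(J_i,(Y_{i,j})_{j\in J_i})$. As $U^i$ is a function of $(X^i,Y^i)$, the kernel from $X^n$ to $U^n$ is causal. Let $p_i$ be the law of $U_i$ given $(X^i,U^{i-1})$.

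\emph{Step 1: the information density of $U^n$.} Define a reference $\tilde\nu_i$, depending only on $U^{i-1}$, as follows. Delete each element of $J_{i-1}$ independently with probability $1/(N+1)$, and draw the symbols of the remaining components independently from the $\nu_{i,j}$. For $J\subseteq J_{i-1}$ and Borel $F$,
\[
p_i(\{J\}\times F)\le\Big(\bigotimes_{j\in J}q_{i,j}\Big)(F),\qquad
\tilde\nu_i(\{J\}\times F)\ge e^{-1}(N+1)^{-|J_{i-1}\setminus J|}\Big(\bigotimes_{j\in J}\nu_{i,j}\Big)(F).
\]
The first inequality holds because its right side is the probability that $(Y_{i,j})_{j\in J}\in F$ given $(X^i,Y^{i-1})$, and is a function of $(X^i,U^{i-1})$. Hence $\tilde\lambda_i\tri\ln\frac{dp_i}{d\tilde\nu_i}(U_i)$ satisfies, almost surely,
\[
\tilde\lambda_i\le\sum_{j\in J_i}\lambda_{i,j}+|J_{i-1}\setminus J_i|\ln(N+1)+1 .
\]

Let $\Xi=\sum_i\sum_{j\in J_{i-1}}(\xi_{i,j}-\bar\xi_{i,j})$. We have $\lambda\le\gamma+\xi-\bar\xi$ and $\xi-\bar\xi\ge-1-\ln N$, and each component is abandoned at most once. Therefore
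\[
\sum_i\sum_{j\in J_i}\lambda_{i,j}\le B_0+\Xi+N(1+\ln N).
\]
Given $(X^i,Y^{i-1})$, the set $J_{i-1}$ is known and the $\xi_{i,j}$ are independent. Lemma~\ref{lem:dens} then gives $Ee^{\Xi/N}\le e^{3T/N}$, so $P(\Xi>3T+N\ln N)\le1/N$. Thus, with probability at least $1-1/N$,
\begin{equation}\label{sumdens}
\sum_i\tilde\lambda_i\le NTR+5T+4N\ln(N+1).
\end{equation}

\emph{Step 2: the indices.} Now generate $U_0,U_1,\ldots$ by Lemma~\ref{lem:pfr}, with targets $p_i$ and references $\tilde\nu_i$, and let $K_i$ be the indices. By causality, $(X^n,U^n)$ has the same law as before. Given the source and the randomness used before time $i$, the mean of $K_ie^{-\tilde\lambda_i}$ is at most that of $1+e^{-\tilde\lambda_i}$, and so at most $2$. Hence $E\prod_iK_ie^{-\tilde\lambda_i}\le2^T$. Markov's inequality and (\ref{sumdens}) yield
\[
P\Big(\prod_iK_i>M\Big)\le\frac2N,\qquad \ln M\tri NTR+6T+5N\ln(N+1).
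\]

\emph{Step 3: the code.} From the first time at which the running product of the indices would exceed $M$, replace every index by $1$. Convert the resulting indices recursively into symbols $U_i$. Output the symbols that $U_i$ contains, and a fixed letter for each other component. The expected distortion is at most
\[
D+\frac1N+\frac2N+\frac{\sqrt{2\pi N}+2}N .
\]
Fix a value of the shared randomness for which this bound holds. The output at time $i$ is then a function of $X^i$. The number of possible index sequences is at most
\[
\sum_{k_0,\ldots,k_n\ge1}\Big(\frac M{k_0\cdots k_n}\Big)^{1+1/N}\le M^{1+1/N}(N+1)^T .
\]
Since $(1+1/N)R\le R^c_{0,n}(D)+1/N$ and $1+1/N\le3/2$, the rate is as stated.\hfill$\blacksquare$

\section{EXISTENCE OF SEQUENTIAL CODES}

A sequential code has a budget at every time, and over a long horizon it cannot abandon components permanently. Instead it lets a few components fall behind and catch up later. The difficulty is to control congestion on all time scales at once, using only first moments.

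\subsection{A Scheduling Lemma}

The schedule combines virtual clocks \cite{zhang} with the earliest deadline rule \cite{ll}; here the clock rates are chosen at random. The analysis uses Bishop's inequality (\cite{bishop}; see also \cite[Sec.~4]{agt}), in the following form. Let $\sigma$ be a measure-preserving map of a probability space, let $f\ge0$ be integrable, and let $0\le u<v$. Then the expected number of times that the sequence $t^{-1}\sum_{r=0}^{t-1}f\circ\sigma^r$, $t\ge1$, passes from below $u$ to above $v$ is at most $Ef/(v-u)$.

\begin{lemma}\label{lem:sched}
Let $(A_{i,j})_{0\le i\le n}$, $1\le j\le N$, be independent nonnegative sequences with $\sum_{i,j}EA_{i,j}\le NTa$, where $a>0$. Let $1\le\kappa\le N$ and $\tau=\kappa a$. Let $\theta_1,\ldots,\theta_N$ be uniform on $(0,\tau)$, independent of each other and of the $A_{i,j}$. Put
\[
Q_{-1,j}=0,\qquad Q_{i,j}=(Q_{i-1,j}+A_{i,j}-\theta_j)^+,\qquad C_i=\sum_jEA_{i,j}+3\tau\ln N .
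\]
Then
\begin{itemize}
\item[1)] $\frac1T\sum_{i,j}P(Q_{i,j}>0)\le N(1+\ln N)/\kappa$.
\item[2)] There are $s_{i,j}\ge0$, determined by the $\theta$'s and the $A$'s up to time $i$, such that $b_{i,j}\tri\sum_{t\le i}(A_{t,j}-s_{t,j})$ satisfies $0\le b_{i,j}\le Q_{i,j}$, and
\[
\frac1T\sum_iE\Big(\sum_js_{i,j}-C_i\Big)^+\le60a .
\]
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Regard $A_{i,j}$ as divisible work that arrives at time $i$. Then $Q_{i,j}$ is the content of a virtual first-in first-out queue served at rate $\theta_j$.

1) The virtual queue releases $\theta_j$ units at each time with $Q_{i,j}>0$, so there are at most $\sum_iA_{i,j}/\theta_j$ such times. Let $a_j=\frac1T\sum_iEA_{i,j}$. By concavity, the quantity in 1) is at most
\begin{equation}\label{offbound}
\sum_jE\min\{1,a_j/\theta_j\}\le N\,E\min\{1,a/\theta_1\}=N(1+\ln\kappa)/\kappa .
\end{equation}

2) Declare each unit of work \emph{due} at the time it leaves its virtual queue. This time is known when the work arrives. At time $i$, first serve up to $C_i$ units of waiting work, earliest due first; call this the regular service. Then serve whatever remains that is due at $i$. Let $s_{i,j}$ be the total service given to $j$. Clearly $0\le b_{i,j}\le Q_{i,j}$. At most $N\tau$ units are due at any one time, so $(\sum_js_{i,j}-C_i)^+\le N\tau$.

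Fix $i$, and define the truncated backward averages
\[
\bar A_{t,j}=\min\Big\{\tau,\ \frac1t\sum_{r=0}^{t-1}A_{i-r,j}\Big\},\qquad1\le t\le i+1 .
\]
Suppose $\sum_js_{i,j}>C_i$. Take the longest interval ending at $i$ at each time of which some work due by $i$ is still waiting after the regular service. Let $t$ be its length. In this interval the regular service is used in full on work due by $i$, and none of that work arrived before the interval. The work of component $j$ that both arrives and falls due in the interval is at most $t\min\{\bar A_{t,j},\theta_j\}$. Comparing with the regular service and dividing by $t$ gives
\begin{equation}\label{bad}
\sum_j\min\{\bar A_{t,j},\theta_j\}>\sum_jE\bar A_{t,j}+3\tau\ln N .
\end{equation}

For $z\ge0$ we have $Ee^{\min\{z,\theta_j\}/\tau}=1+\int_0^{z/\tau}e^u(1-u)^+du\le1+z/\tau$. Hence, for independent $Z_j\ge0$ that are also independent of the $\theta$'s,
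\begin{equation}\label{chernoff}
P\Big(\sum_j\min\{Z_j,\theta_j\}>\sum_jEZ_j+x\Big)\le e^{-x/\tau}.
\end{equation}
A union bound over $t$ would depend on the horizon, so we group the values of $t$. Split $\{1,\ldots,i+1\}$, from the left, into maximal intervals $\Pi$ such that
\[
\sum_jE\Big(\max_{t\in\Pi}\bar A_{t,j}-\min_{t\in\Pi}\bar A_{t,j}\Big)\le\tau .
\]
This partition is deterministic. Let $\beta_i$ be its number of intervals. Apply (\ref{chernoff}) with $Z_j=\max_{t\in\Pi}\bar A_{t,j}$ and $x=3\tau\ln N-\tau$. It shows that (\ref{bad}) holds for some $t\in\Pi$ with probability at most $eN^{-3}$. Therefore
\begin{equation}\label{over}
E\Big(\sum_js_{i,j}-C_i\Big)^+\le N\tau\,\beta_i\,eN^{-3}.
\end{equation}

It remains to bound $\beta_i$. Divide $[0,\tau]$ into $3N$ cells of width $h=\tau/(3N)$. A sequence whose maximum and minimum differ by $\omega$ strictly crosses at least $\omega/h-2$ cells. Extend each $\Pi$ but the last by one point to the right. By maximality, on each extended interval the $N$ sequences $t\mapsto\bar A_{t,j}$ together cross more than $\tau/h-2N=N$ cells in expectation. The extended intervals overlap only at endpoints, so $N(\beta_i-1)$ is at most the expected total number of crossings.

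For one component and one cell, the number of crossings is at most one plus twice the number of upward crossings. Apply Bishop's inequality to the backward cyclic shift of $\{0,\ldots,n\}$, with the uniform measure and $f(i)=A_{i,j}$. For every realization it shows that the number of upward crossings, averaged over $i$, is at most $\sum_iA_{i,j}/(Th)$. Summing over cells and components,
\[
\frac1T\sum_i\beta_i\le1+3N\Big(\frac{2a}h+1\Big)=1+3N\Big(\frac{6N}\kappa+1\Big)\le\frac{22N^2}\kappa .
\]
The average of (\ref{over}) over $i$ is thus at most $22ea\le60a$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:seq}}

Put $\epsilon=\sqrt{m/N}$. If $\epsilon>1$ a code of rate zero suffices, so assume $N^{-1/2}\le\epsilon\le1$. Fix a product kernel with information rate $R<\infty$; it is specified in Step 5. By Lemma~\ref{lem:dens}, Lemma~\ref{lem:sched} applies to its variables $A_{i,j}$ with $a=R+1$ and $\kappa=\epsilon N$.

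Call component $j$ \emph{direct} at time $i$ if $Q_{i-1,j}=Q_{i,j}=0$, and \emph{delayed} otherwise. Let $J_i$ be the set of direct components and $k_i=N-|J_i|$. A direct component has $s_{i,j}=A_{i,j}$. By Lemma~\ref{lem:sched} and $1/\epsilon\le\epsilon N$,
\begin{equation}\label{ki}
\frac1T\sum_iEk_i\le\frac{2(1+\ln N)}\epsilon\le c\,\epsilon N\ln N .
\end{equation}

\emph{Step 1: sampling.} Given $\theta_j$, $X_j^i$ and $Y_j^{i-1}$, the status of $j$ at time $i$ is a function of $Y_{i,j}$. The encoder first draws the $N$ statuses independently, with their conditional probabilities. Let $e^{-G_{i,j}}$ be the conditional probability of the status drawn for $j$. The encoder then draws the symbols from the $q_{i,j}$ conditioned on these statuses, using Lemma~\ref{lem:pfr}. The direct components are drawn together, with reference $\bigotimes_{j\in J_i}\nu_{i,j}$ and a single index $K_{i,0}$. Each delayed component is drawn separately, with reference $\nu_{i,j}$ and index $K_{i,j}$.

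The pair $(X^n,Y^n)$ so obtained has the law given by the product kernel, and is independent of the $\theta$'s. The logarithms of the densities in these applications of Lemma~\ref{lem:pfr} are $\sum_{j\in J_i}(\lambda_{i,j}+G_{i,j})$ and $\lambda_{i,j}+G_{i,j}$. If $\Lambda$ is one of them and $K$ is its index, then $E[Ke^{-\Lambda^+}]\le2$. Also $Ee^{G_{i,j}}\le2$. Since $u^+\le e^u$, both $(\ln K-\Lambda^+-\ln N)^+$ and $(G_{i,j}-\ln N)^+$ have mean at most $2/N$. Using $\lambda\le A+\xi$ and $-\ln N\le\xi\le1$, we get
\begin{align*}
\ln K_{i,0}&\le\sum_{j\in J_i}(A_{i,j}+G_{i,j})+\Big(\sum_{j=1}^N\xi_{i,j}\Big)^++(k_i+1)\ln N+\eta_{i,0},\\
\ln K_{i,j}&\le A_{i,j}+1+2\ln N+\eta_{i,j}\qquad(j\text{ delayed}),
\end{align*}
where $\eta_{i,j}\ge0$ and $E\eta_{i,j}\le4/N$ for $0\le j\le N$. For direct $j$ we set $\eta_{i,j}=0$.

\emph{Step 2: variable-length messages.} Since $\sum_{k\ge1}k^{-1-\epsilon}\le2/\epsilon$, there is a binary prefix code for the positive integers in which $K$ has length at most $(1+\epsilon)\ln K+c\ln N$. Each component has its own first-in first-out buffer of bits. When $j$ is delayed, append the codeword of $K_{i,j}$ to its buffer. Then remove the shortest initial string that leaves length at most $(1+\epsilon)b_{i,j}$. As $b_{i,j}=b_{i-1,j}+A_{i,j}-s_{i,j}$, the removed string has length at most $(1+\epsilon)(s_{i,j}+\eta_{i,j})+c\ln N$. A string of length $\ell$ can be made self-delimiting at an extra cost of $2\ln(1+\ell)+c\le2\epsilon\ell+c\ln N$.

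Message $i$ consists of $k_i$, the list of delayed components, the codeword of $K_{i,0}$, and the removed strings. It is self-delimiting, and its length satisfies
\begin{equation}\label{len}
\ell_i\le(1+5\epsilon)\Big[\sum_js_{i,j}+\Big(\sum_j\xi_{i,j}\Big)^+\Big]+c\ln N\Big[1+S_i+\sum_{j=0}^N\eta_{i,j}\Big],
\qquad S_i\tri k_i+\sum_{j\in J_i}G_{i,j}.
\end{equation}

From messages $0,\ldots,i$ the decoder can compute $Y_j^i$ for every $j$ with $Q_{i,j}=0$. This follows by induction on $i$. The pasts of the direct components are known, so their joint reference is known and $K_{i,0}$ can be decoded. If $j$ is delayed and $Q_{i,j}=0$, then $b_{i,j}=0$ and its buffer is empty. It has been delayed at all times after the last $r<i$ with $Q_{r,j}=0$, so its indices for those times have arrived and can be decoded in order.

\emph{Step 3: concentration.} If component $j$ is direct with conditional probability $p$, its factor in $e^{S_i/2}$ has conditional mean $\sqrt p+(1-p)\sqrt e\le1+2(1-p)$. These factors are independent, so $Ee^{S_i/2}\le e^{2Ek_i}$ and $E(S_i-4Ek_i)^+\le2$. Lemma~\ref{lem:dens} with $t=N^{-1/2}$, together with $u^+\le e^{tu}/t$, gives
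\[
E\Big(\sum_j(\xi_{i,j}-E\xi_{i,j})-\sqrt N\ln N\Big)^+\le e^3 .
\]
Recall that $E\xi_{i,j}\ge0$ and $\sum_jE(A_{i,j}+\xi_{i,j})\le\sum_jE\lambda_{i,j}+1$. Inserting these estimates and Lemma~\ref{lem:sched}, 2) into (\ref{len}), we obtain $\ell_i\le F_i+O_i$ with $O_i\ge0$ and
\begin{equation}\label{Fi}
F_i\tri(1+5\epsilon)\sum_jE\lambda_{i,j}+c\,(\epsilon Na+Ek_i)\ln N,\qquad\frac1T\sum_iEO_i\le c\,a\ln N .
\end{equation}
The numbers $F_i$ are deterministic.

\emph{Step 4: fixed lengths.} Pass the messages through one more first-in first-out buffer, as is classical \cite{jelinek}. At time $i$ this buffer sends a string of length $\ln M_i$, equal to $F_i+\epsilon Na$ rounded up to a whole number of bits. Unused positions are padded. The decoder recognizes the padding, because exactly $i+1$ messages exist at time $i$.

Over a maximal run of times at which this buffer is left nonempty, $\sum\ell_i>\sum\ln M_i$. Hence there are at most $\sum_iO_i/(\epsilon Na)$ such times. The decoder outputs $Y_{i,j}$ at time $i$ if it can compute it, and a fixed letter otherwise. By (\ref{Fi}) and Lemma~\ref{lem:sched}, 1), the output differs from $Y_{i,j}$ at an expected fraction at most $c\ln N/(\epsilon N)$ of the pairs $(i,j)$. Each such pair affects at most $m$ distortion terms. The distortion therefore exceeds that of the product kernel by at most $cm\ln N/(\epsilon N)=c\,\epsilon\ln N$.

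All auxiliary randomness is independent of the source, and the $M_i$ do not depend on it. Fixing a suitable value of it gives a deterministic sequential code with the same bound. By (\ref{ki}) and (\ref{Fi}), its rate is at most
\[
(1+c_1\epsilon\ln N)R+c\,\epsilon\ln^2N,
\]
where $c_1$ is an absolute constant.

\emph{Step 5: choice of the kernel.} Take a causal kernel with distortion at most $D$ and information rate at most $R^c_{0,n}(D)+\epsilon$. Apply Lemma~\ref{lem:prod} with $k=\min\{N,\lceil c_1\epsilon N\ln N\rceil\}$. The resulting product kernel has $(1+c_1\epsilon\ln N)R\le R^c_{0,n}(D)+\epsilon$ and distortion at most $D+c\,\epsilon\ln N$. This proves 1).

\emph{Step 6: stationary sources.} Choose $n_0$ with $R^c_{0,n_0}(D)\le R^c(D)+\epsilon$, and take the product kernel of Step 5 for this horizon, with information rate $R$. In each component, apply it independently to successive blocks of length $n_0+1$, starting at an independent offset that is uniform on $\{0,\ldots,n_0\}$. Output a fixed letter before the offset, and regard the offset as part of $Y_{0,j}$.

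Lemma~\ref{lem:dens} and Steps 1--4 require of the $\nu_{i,j}$ only that they depend on $Y_j^{i-1}$ alone, dominate the $q_{i,j}$, and give $\sum E\lambda_{i,j}\le NTR$. We may therefore use in each block the references of the block kernel, and the uniform law for the offset. Then $(\lambda_{i,j})_i$ is a stationary sequence in which the terms before the offset have been replaced by $0$. The mean at each position of a block is nonnegative, so $\sum_jE\lambda_{i,j}\le NR$ for every $i$.

Moreover, $(A_{i,j})_i$ is dominated by a stationary sequence of mean $a_j$, where $\sum_ja_j\le Na$. If $Q_{i,j}>0$, some backward average of this sequence exceeds $\theta_j$. The maximal ergodic inequality gives $P(Q_{i,j}>0|\theta_j)\le a_j/\theta_j$. By (\ref{offbound}), the bound in (\ref{ki}) now holds for each $Ek_i$ separately. We may thus replace all the $F_i$ by the common value $(1+5\epsilon)NR+c\,\epsilon N(a+\ln N)\ln N$, which is the bound on their average used in Step 4. The incomplete first and last blocks add at most $2(n_0+1)/T$ to the distortion, which is below $\epsilon$ for large $n$. This proves 2).\hfill$\blacksquare$

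\section{OPTIMALITY OF THE DISTORTION BOUNDS}

In this section Theorem~\ref{thm:lower} is proved. The source and reproduction alphabets are $\{0,1,\ldots,L\}$, with $L$ large. Put $\delta=(\Gamma+2\ln2)/\ln L$. Two elementary facts are used.

First, suppose $r$ independent letters, uniform on $\{1,\ldots,L\}$, are reproduced by a vector that takes at most $M$ values. By Fano's inequality, the expected number of errors is at least
\begin{equation}\label{fano}
\big(r-(\ln M+r\ln2)/\ln L\big)^+ .
\end{equation}

Second, let $S$ be binomial with parameters $N$ and $p=1/(2m)$, where $1\le m\le N$. Its variance satisfies $\sigma^2\ge N/(4m)\ge1/4$, and its fourth central moment is at most $3\sigma^4+\sigma^2\le7\sigma^4$. H\"older's inequality gives $E|S-Np|\ge\sigma/\sqrt7$, hence
\begin{equation}\label{binom}
E(S-Np)^+\ge\tfrac1{11}\sqrt{N/m}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
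1) With probability $1/2$ a component is identically $0$. Otherwise it is \emph{active}, and its letters are independent and uniform on $\{1,\ldots,L\}$. The identity kernel gives $R^c_{0,n}(0)\le\frac12\ln L+\ln2$. Condition on the set of active components, of size $S$, and apply (\ref{fano}) with $r=ST$. The distortion is at least $E(S-N/2)^+/N-\delta$. By (\ref{binom}) with $m=1$, this is at least $1/(12\sqrt N)$ for large $L$.

2) Let each $X_{i,j}$ be $0$ with probability $1-p$ and otherwise uniform on $\{1,\ldots,L\}$. Let $\rho_{i,j}$ be $1$ if $y_{t,j}\ne x_{t,j}$ for some $t$ with $i-m<t\le i$, and $0$ otherwise. Then $R^c_{0,n}(0)\le p\ln L+\ln2$.

Let $w_i$ be the expected number of nonzero letters at time $i$ that are reproduced wrongly. Given $X^{i-1}$ and the positions of these nonzero letters, $Y_i$ takes at most $M_i$ values. By (\ref{fano}), $w_i\ge E\big(S-(\ln M_i+N\ln2)/\ln L\big)^+$. Jensen's inequality and the rate bound give
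\[
\frac1T\sum_iw_i\ge E(S-Np)^+-N\delta .
\]
For $0\le r<m$, consider the event that $X_{i,j}\ne0$ is reproduced wrongly and $X_{i+1,j}=\cdots=X_{i+r,j}=0$. It forces $\rho_{i+r,j}=1$, and for fixed $j$ and $i+r$ these events are disjoint. By causality the run of zeros is independent of the error, and it has probability $(1-p)^r\ge1/2$. Hence
\[
E\,d_{0,n}\ge\frac m{2NT}\sum_{i\le n-m}w_i\ge\frac1{22}\sqrt{\frac mN}-\frac{m\delta}2-\frac{m^2}{2T}.
\]
This is at least $\sqrt{m/N}/24$ when $L$ and $n$ are large.
\end{IEEEproof}

\section{OPTIMAL CAUSAL RECONSTRUCTION OF RANDOM WALKS}

The codes above are built from a nearly optimal kernel. The expression for the optimal kernel in \cite{sck} involves unknown output kernels $\nu_i^*$, and for general Markov sources one resorts to dynamic programming \cite{hcs}. In this section the problem is reduced to a single letter for random walks.

Let $N=1$ and let $\mathbb G$ be a compact metrizable abelian group, with Haar probability measure $dy$. Let $X_0$ have the Haar law and $X_i=X_{i-1}+W_i$, where the $W_i$ are independent copies of an arbitrary $W$, independent of $X_0$. Let $P(dy;y')$ be the transition kernel of this walk. The distortion at time $i$ is $\rho(x_i-y_i)$, with $\rho:\mathbb G\to[0,1]$ continuous.

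\begin{theorem}\label{thm:walk}
For every $D>\min\rho$,
\[
R^c(D)=\Phi(D)\tri\inf\big\{I(W;W+Z):\ Z\text{ independent of }W,\ E\rho(Z)\le D\big\}.
\]
If $Z$ has a bounded density $f$, the causal kernel given by $q_0(dy_0;x_0)=f(x_0-y_0)\,dy_0$ and
\begin{equation}\label{kernel}
q_i(dy_i;y_{i-1},x_i)=\frac{f(x_i-y_i)\,P(dy_i;y_{i-1})}{\int_{\mathbb G}f(x_i-y)\,P(dy;y_{i-1})},\qquad i\ge1,
\end{equation}
has distortion $E\rho(Z)$ and $I(X^n;Y^n)=\int f\ln f+nI(W;W+Z)$. In particular, if $\mathbb G$ is finite and $Z$ attains $\Phi(D)$, this kernel attains $R^c(D)$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Take any causal kernel, extend the walk by one more independent step, and put $Z_i=X_i-Y_i$. By causality, $(W_{i+1},\ldots,W_{n+1})$ is independent of $(X_i,Y_i)$. Since $X_i$ has the Haar law, $X_{i+1}$ is independent of $W_{i+1}$. The chain rule, applied backwards in time, gives
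\begin{align*}
I(X^n;Y^n)=I(X^{n+1};Y^n)&\ge\sum_{i=0}^nI(X_i;Y_i|X_{i+1},\ldots,X_{n+1})=\sum_{i=0}^nI(W_{i+1};Y_i|X_{i+1})\\
&=\sum_{i=0}^nI(W_{i+1};X_{i+1},Y_i)\ge\sum_{i=0}^nI(W_{i+1};W_{i+1}+Z_i).
\end{align*}
Since $I(W;W+Z)$ is convex in the law of $Z$, it follows that $R^c_{0,n}(D)\ge\Phi(D)$ for all $n$.

For the kernel (\ref{kernel}), we show by induction that $Z_i$ has density $f$ and is independent of $Y^i$. This holds for $i=0$, and $I(X_0;Y_0)=\int f\ln f$. Assume it for $i-1$. Then $V=X_i-Y_{i-1}=W_i+Z_{i-1}$ has the law of $W+Z$ and is independent of $Y^{i-1}$. The kernel draws $Y_i-Y_{i-1}$ from the conditional law of $W$ given $W+Z=V$. So $(Y_i-Y_{i-1},Z_i)$ has the law of $(W,Z)$ and is independent of $Y^{i-1}$. This completes the induction and shows that $I(X^i;Y_i|Y^{i-1})=I(W;W+Z)$. The stated distortion and information follow.

Finally, let $\min\rho<D'<D$ and $E\rho(Z)\le D'$. Add to $Z$ an independent variable that is uniform on a small open neighborhood of $0$. The sum has a bounded density and distortion at most $D$. By data processing, $I(W;W+Z)$ does not increase. Hence $\limsup_nR^c_{0,n}(D)\le\Phi(D')$. The function $\Phi$ is convex. It is finite above $\min\rho$, because $I(W;W+Z)\le\int f\ln f$. It is therefore continuous there, and we let $D'\uparrow D$.
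\end{IEEEproof}

Formula (\ref{kernel}) has the shape of the expression in \cite{sck}. The output kernel is now the transition kernel of the source itself, and the weight $e^{s\rho}$ is replaced by $f$. The construction is an intertwining of Markov kernels in the sense of \cite{rp}. For $\mathbb G=\mathbb Z_2$, flip probability $p$, Hamming distortion and $D\le1/2$, it gives the known value $h_b(p+D-2pD)-h_b(D)$ of \cite{skc}. By Lemma~\ref{lem:prod} and convexity, $N$ independent copies of the walk have the same causal RDF. Theorem~\ref{thm:seq} then shows that, for $D>\min\rho$, the least rate of constant-rate sequential codes tends to $\Phi(D)$ as $N\to\infty$.

\section{CONCLUSION}

For sources with $N$ independent components and an additive distortion with terms in $[0,1]$, the causal RDF has a fixed-rate operational meaning that is uniform over alphabets and temporal laws. For causal codes with horizon at least $N$ and the excess rate of Theorem~\ref{thm:causal}, the worst-case excess distortion has order exactly $N^{-1/2}$. For sequential codes with memory $m\le N$ and the excess rate of Theorem~\ref{thm:seq}, it lies between constant multiples of $\sqrt{m/N}$ and $\sqrt{m/N}\ln N$. Whether this logarithm is needed is left open, as is the optimal order of the excess rates.

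\end{document}
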